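\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{propos}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sg}[1]{\langle #1\rangle}

\title{A Short Matrix-Free Solution of Some Scalar Discrete-Time Mean-Field-Type Games with Higher-Order Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barreiro-Gomez, Duncan, Pasik-Duncan and Tembine obtained semi-explicit Nash equilibria for seven finite-horizon games with a scalar state and positively weighted power-law costs. Their proofs lead, at every time step, to a linear system of best responses whose matrix is assumed to be invertible. We prove the seven results together from one two-term convexity inequality. Writing the actions in terms of the next noise-free state removes both the linear system and the invertibility assumption. The same inequality gives uniqueness among subgame-perfect feedback equilibria. We take the noise to be a martingale difference sequence, with a non-random conditional moment in the multiplicative cases. These conditions justify the moment identities used in the original proofs, and examples show that they cannot be dropped. We recover the original formulas, with two misprints corrected.
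\end{abstract}

\section{Introduction}

Most dynamic games that can be solved by hand have quadratic costs. Higher powers penalize large excursions more heavily, but they rule out the completion of squares. In a mean-field-type game (MFTG), the costs may also depend on the laws of the state and the actions, so that an agent can weigh a mean against a variance or a higher central moment.

The work in \cite{source} solves a family of discrete-time MFTGs with both features. Its main result, stated there as Propositions 1--7, is that the equilibrium is linear in the mean of the state and in the deviation from that mean, with gains given by backward recursions. This paper gives a shorter proof of that result, for any number of agents, any finite horizon and all the cost orders considered there.

\subsection{Previous Works}

We begin with quadratic costs. In a finite-horizon linear-quadratic game, the feedback Nash gains solve a coupled linear system at each step \cite[Ch.~6]{basar}. For vector states, the unique solvability of this system is commonly imposed as a hypothesis, see \cite{salizzoni}. For linear-quadratic MFTGs, the direct method of \cite{direct} verifies an equilibrium by comparing each cost with a candidate functional.

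For non-quadratic costs, the direct method is developed in continuous time in \cite{nonlinear}, which includes even powers of the mean and of the deviation. The discrete-time problem is treated in \cite{control} for one decision-maker and in \cite{source} for several. The proofs in \cite{source}, which are the only earlier ones known to us, treat the seven games in turn. They derive best responses from first-order conditions, assemble them into a matrix equation, assume that it can be inverted, and substitute back to identify coefficients. We keep the mean--deviation splitting, the candidate costs and the telescoping sum of \cite{source}, and replace the remaining steps.

The replacement uses a known idea. In an aggregative game it is convenient to express each action through the aggregate instead of through the opponents' actions \cite{selten,cornes}. Parametrizations of this kind are used for scalar infinite-horizon linear-quadratic games in \cite{engwerda,nortmann,cavalagli}, and a similar elimination appears in the open-loop linear-quadratic theory \cite[Ch.~6]{basar}. Our contribution is to apply this idea to the games of \cite{source}. No result from the cited works is needed in our proofs.

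\subsection{Contributions}

\textit{One Proof for Seven Games}
\begin{itemize}
\item Under the noise conditions of Assumption~\ref{as:noise}, we verify the equilibria of all seven games by summing one inequality over time. No first-order condition or linear system has to be solved.
\item The recursions are visibly well defined and positive, and they allow real exponents.
\end{itemize}

\textit{Consequences for the Original Statements}
\begin{itemize}
\item We show that the matrices of \cite{source} are always invertible, once a sign is corrected, and we restore a missing noise moment in one recursion.
\item Under the same noise conditions, we show that no other subgame-perfect feedback equilibrium exists.
\end{itemize}

\subsection{Why Is No Matrix Needed?}

Consider one step in which the state moves from $z$ to $y=az+\sum_j b_jv_j$ and agent $i$ pays $r_iv_i^4+w_iy^4$. Its two marginal costs balance when $v_i=-\lambda_iy$, where $\lambda_i=(w_ib_i/r_i)^{1/3}$ involves only the data of agent $i$. If all agents act in this way, then
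\[
y=\frac{az}{1+\sum_j b_j\lambda_j}.
\]
The denominator is at least one because $b_j\lambda_j\ge0$. Thus one division accounts for all the interaction between the agents.

\subsection{An Inequality for Higher-Order Terms}

For $s>0$, write $z^{\sg{s}}=\operatorname{sgn}(z)|z|^s$. The next lemma is a form of H\"older's inequality for two terms, and it is the only optimization step in the paper.

\begin{lemma}\label{lem}
Let $n>1$, $r>0$, $w\ge0$, and let $b,\lambda\in\mathbb{R}$ satisfy $r\lambda^{\sg{n-1}}=wb$. If $v,h\in\mathbb{R}$ and $y=h+b(v+\lambda h)$, then
\[
r|v|^n+w|y|^n\ \ge\ (r|\lambda|^n+w)\,|h|^n,
\]
with equality if and only if $v=-\lambda h$. \hfill$\square$
\end{lemma}

\subsection{Structure of the Paper}

The games and their equilibrium are stated in \S\ref{sec:games}. Uniqueness and the matrix formulas of \cite{source} follow in \S\ref{sec:matrix}. All proofs are collected in \S\ref{sec:proofs}. Examples are worked out in \S\ref{sec:examples}, and \S\ref{sec:end} concludes.

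\section{Selfish and Risk-Aware Agents with Higher-Order Costs}\label{sec:games}

\subsection{Dynamics and Costs}

Fix a set of agents $\mathcal I=\{1,\dots,I\}$, a horizon $N$, real numbers $p,o\ge1$, and a filtration $(\mathcal F_k)_{k=0}^N$. For a random variable $X$, put $\bar X=\E X$ and $\tilde X=X-\bar X$. On a coefficient, a bar is only a label. The state $x_k$ and the actions $u_{ik}$ are real, and $x_0\in L^{2o}(\mathcal F_0)$. Given arbitrary real coefficients $\bar a_k,\bar b_{jk},a_k,b_{jk}$, the next noise-free state has the mean and deviation
\begin{equation}\label{eq:y}
\bar y_k=\bar a_k\bar x_k+\sum_{j\in\mathcal I}\bar b_{jk}\bar u_{jk},
\qquad
\tilde y_k=a_k\tilde x_k+\sum_{j\in\mathcal I}b_{jk}\tilde u_{jk}.
\end{equation}
The noise enters in one of the three ways below. The constants in the fourth column are explained by Assumption~\ref{as:noise} and \eqref{eq:mom}.
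\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Game & $x_{k+1}$ & Order & $(\theta_k,\sigma_k,\tau_k)$ & In \cite{source}\\
\hline
(A) additive & $\bar y_k+\tilde y_k+\epsilon_{k+1}$ & $o=1$ & $(1,0,m_{k+1})$ & Props.~3, 4\\
(M) multiplicative & $\bar y_k+\tilde y_k+\tilde x_k\epsilon_{k+1}$ & $o=1$ & $(1,m_{k+1},0)$ & Props.~5, 6\\
(H) higher-moment & $\bar y_k+\tilde y_k\epsilon_{k+1}$ & $o\ge1$ & $(m_{k+1},0,0)$ & Prop.~7\\
\hline
\end{tabular}
\end{center}
In \cite{source}, games (A) and (M) have $a_k=\bar a_k$ and $b_{jk}=\bar b_{jk}$. The deterministic games of \cite[Props.~1, 2]{source} are the case of (A) with zero noise and trivial filtration, in which all deviations vanish. The quartic games are the case $p=2$.

Agent $i$ minimizes
\begin{align*}
L_i&=\bar q_{iN}|\bar x_N|^{2p}+q_{iN}\E|\tilde x_N|^{2o}+\sum_{k=0}^{N-1}\ell_{ik},\\
\ell_{ik}&=\bar q_{ik}|\bar x_k|^{2p}+\bar r_{ik}|\bar u_{ik}|^{2p}
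+q_{ik}\E|\tilde x_k|^{2o}+r_{ik}\E|\tilde u_{ik}|^{2o},
\end{align*}
where all the weights are positive. An action $u_{ik}$ is \emph{admissible} if it lies in $L^{2o}(\mathcal F_k)$. Any other integrable $\mathcal F_k$-measurable action has infinite cost.

A \emph{feedback strategy} chooses $u_{ik}$ as a function of $x_k$ and its law, and yields an admissible action for each $x_k\in L^{2o}(\mathcal F_k)$. A profile of feedback strategies is a \emph{Nash equilibrium} if no agent can lower its cost by any sequence of admissible actions while the others keep their feedback rules. It is \emph{subgame perfect} if this holds from every starting time $k$ and every $x_k\in L^{2o}(\mathcal F_k)$.

\begin{assumption}\label{as:noise}
For each $k$, $\epsilon_{k+1}\in L^{2o}(\mathcal F_{k+1})$ and $\E[\epsilon_{k+1}\mid\mathcal F_k]=0$. Put $m_{k+1}=\E|\epsilon_{k+1}|^{2o}$. In games (M) and (H), moreover, $\E[|\epsilon_{k+1}|^{2o}\mid\mathcal F_k]=m_{k+1}$. \hfill$\square$
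\end{assumption}

Centered $L^{2o}$ noise that is independent of the past qualifies, but neither independence nor a Markov property is required. The assumption serves only to give
\begin{equation}\label{eq:mom}
\bar x_{k+1}=\bar y_k,\qquad
\E|\tilde x_{k+1}|^{2o}=\theta_k\E|\tilde y_k|^{2o}+\sigma_k\E|\tilde x_k|^{2o}+\tau_k
\end{equation}
for all admissible actions. The noise in \cite{source} is described only as having zero mean and being independent of $x_0$, but the proofs there also use \eqref{eq:mom}. Example~3 shows that the conclusions can fail without it.

\subsection{Semi-Explicit Equilibrium}

Start from $\bar\alpha_{iN}=\bar q_{iN}$, $\alpha_{iN}=q_{iN}$ and $\gamma_{iN}=0$. For $k=N-1,\dots,0$, set
\begin{subequations}\label{eq:rec}
\begin{gather}
\bar\lambda_{ik}=\Big(\frac{\bar\alpha_{i,k+1}\bar b_{ik}}{\bar r_{ik}}\Big)^{\sg{\frac1{2p-1}}},
\qquad
\bar\rho_k=\frac{\bar a_k}{1+\sum_j\bar b_{jk}\bar\lambda_{jk}},\\
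\lambda_{ik}=\Big(\frac{\theta_k\alpha_{i,k+1}b_{ik}}{r_{ik}}\Big)^{\sg{\frac1{2o-1}}},
\qquad
\rho_k=\frac{a_k}{1+\sum_j b_{jk}\lambda_{jk}},\\
\bar\alpha_{ik}=\bar q_{ik}+\big(\bar r_{ik}|\bar\lambda_{ik}|^{2p}+\bar\alpha_{i,k+1}\big)|\bar\rho_k|^{2p},\label{eq:rec-mean}\\
\alpha_{ik}=q_{ik}+\sigma_k\alpha_{i,k+1}+\big(r_{ik}|\lambda_{ik}|^{2o}+\theta_k\alpha_{i,k+1}\big)|\rho_k|^{2o},\label{eq:rec-dev}\\
\gamma_{ik}=\gamma_{i,k+1}+\tau_k\alpha_{i,k+1}.\label{eq:rec-const}
\end{gather}
\end{subequations}

\begin{propos}[Main result]\label{prop:main}
Consider any of the games (A), (M), (H) under Assumption~\ref{as:noise}. The recursion \eqref{eq:rec} is well defined, with $\bar\alpha_{ik},\alpha_{ik}>0$. The strategies
\begin{equation}\label{eq:u}
u^*_{ik}=-\bar\lambda_{ik}\bar\rho_k\,\bar x_k-\lambda_{ik}\rho_k\,(x_k-\bar x_k)
\end{equation}
form a subgame-perfect Nash equilibrium, and the equilibrium cost of agent $i$ from time $k$ onward is
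\[
V_{ik}=\bar\alpha_{ik}|\bar x_k|^{2p}+\alpha_{ik}\E|x_k-\bar x_k|^{2o}+\gamma_{ik}.
\]
In particular, $L_i=V_{i0}$ at the equilibrium. \hfill$\square$
\end{propos}

\section{Matrix Form and Uniqueness}\label{sec:matrix}

\subsection{Recovering the Original Formulas}

Following \cite{source}, let $c_k$ be the vector with entries $c_{ik}=\lambda_{ik}/(1+b_{ik}\lambda_{ik})$. Let $E_k$ be the matrix with unit diagonal and with $(i,j)$ entry $c_{ik}b_{jk}$ for $i\ne j$. Define $\bar c_k$ and $\bar E_k$ in the same way from $\bar\lambda_{ik}$ and $\bar b_{ik}$. In games (A) and (M), $c_{ik}$ reduces to $\alpha_{i,k+1}b_{ik}/(r_{ik}+\alpha_{i,k+1}b_{ik}^2)$.

\begin{propos}\label{prop:matrix}
The matrices $E_k$ and $\bar E_k$ are invertible. With $g_k=a_kE_k^{-1}c_k$ and $\bar g_k=\bar a_k\bar E_k^{-1}\bar c_k$, the strategy \eqref{eq:u} is $u^*_{ik}=-\bar g_{ik}\bar x_k-g_{ik}(x_k-\bar x_k)$, and
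\begin{align*}
\bar\alpha_{ik}&=\bar q_{ik}+\bar r_{ik}|\bar g_{ik}|^{2p}
+\bar\alpha_{i,k+1}\Big|\bar a_k-\sum_j\bar b_{jk}\bar g_{jk}\Big|^{2p},\\
\alpha_{ik}&=q_{ik}+r_{ik}|g_{ik}|^{2o}
+\theta_k\alpha_{i,k+1}\Big|a_k-\sum_j b_{jk}g_{jk}\Big|^{2o}+\sigma_k\alpha_{i,k+1}
\end{align*}
for all $i\in\mathcal I$ and $k<N$. \hfill$\square$
\end{propos}

\begin{remark}\label{rem:misprints}
Inserting the constants from the table gives Propositions 1--7 of \cite{source} and the positivity claims of its Remarks 1--3, with no invertibility hypothesis. Apart from omitted indices, the printed formulas differ from ours in two places: \textit{(i)} in Propositions 6 and 7 there, $\bar c_{ik}$ carries a minus sign that is absent from Propositions 1--5, and \textit{(ii)} in Proposition 7 there, the recursion for $\alpha_{ik}$ lacks the factor $\theta_k=m_{k+1}$. Example~2 shows that both corrections are necessary. \hfill$\square$
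\end{remark}

\subsection{Uniqueness of the Feedback Equilibrium}

\begin{propos}\label{prop:unique}
In the setting of Proposition~\ref{prop:main}, every subgame-perfect feedback equilibrium prescribes the actions \eqref{eq:u} almost surely, for every $k<N$ and every $x_k\in L^{2o}(\mathcal F_k)$. \hfill$\square$
\end{propos}

\section{Proofs}\label{sec:proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem}]
The strictly convex function $|\cdot|^n$ lies above its tangents at $-\lambda h$ and at $h$:
\begin{align*}
|v|^n&\ge|\lambda h|^n-n\,\lambda^{\sg{n-1}}h^{\sg{n-1}}(v+\lambda h),\\
|y|^n&\ge|h|^n+n\,b\,h^{\sg{n-1}}(v+\lambda h).
\end{align*}
Multiply the first line by $r$ and the second by $w$, and add. The linear terms cancel because $r\lambda^{\sg{n-1}}=wb$. If $v=-\lambda h$, both lines are equalities. Otherwise the first is strict.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
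If $\alpha_{j,k+1}>0$ for all $j$, then $b_{jk}\lambda_{jk}\ge0$. Hence $\rho_k$ is defined and $\alpha_{ik}\ge q_{ik}>0$. The same holds with bars, so the first claim follows by backward induction.

The variables $\tilde x_k$ and $\tilde y_k$ are centered and $\mathcal F_k$-measurable. On conditioning on $\mathcal F_k$, the noise term of each game has mean zero, the cross terms in the variance vanish in (A) and (M), and $m_{k+1}$ factors out in (M) and (H). This gives $x_{k+1}\in L^{2o}$ and \eqref{eq:mom}. By \eqref{eq:mom} and \eqref{eq:rec-const}, any admissible actions satisfy
\begin{align}
\ell_{ik}+V_{i,k+1}
={}&\bar q_{ik}|\bar x_k|^{2p}+(q_{ik}+\sigma_k\alpha_{i,k+1})\E|\tilde x_k|^{2o}+\gamma_{ik}\notag\\
&+\Big[\bar r_{ik}|\bar u_{ik}|^{2p}+\bar\alpha_{i,k+1}|\bar y_k|^{2p}\Big]
+\E\Big[r_{ik}|\tilde u_{ik}|^{2o}+\theta_k\alpha_{i,k+1}|\tilde y_k|^{2o}\Big].\label{eq:step}
\end{align}

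Now let every agent $j\ne i$ use \eqref{eq:u}, and let agent $i$ take any admissible actions. Put $\tilde h=\rho_k\tilde x_k$ and $\bar h=\bar\rho_k\bar x_k$. Then $a_k\tilde x_k=(1+\sum_jb_{jk}\lambda_{jk})\tilde h$ and $\tilde u_{jk}=-\lambda_{jk}\tilde h$ for $j\ne i$, and likewise with bars. The other agents therefore cancel from \eqref{eq:y}:
\begin{equation}\label{eq:cancel}
\bar y_k=\bar h+\bar b_{ik}(\bar u_{ik}+\bar\lambda_{ik}\bar h),
\qquad
\tilde y_k=\tilde h+b_{ik}(\tilde u_{ik}+\lambda_{ik}\tilde h).
\end{equation}
So Lemma~\ref{lem} applies to both brackets in \eqref{eq:step}, pointwise in the second one. By \eqref{eq:rec-mean} and \eqref{eq:rec-dev}, it gives
\begin{equation}\label{eq:bellman}
\ell_{ik}+V_{i,k+1}\ge V_{ik},\qquad\text{with equality when }u_{ik}=u^*_{ik}.
\end{equation}
Sum \eqref{eq:bellman} from any starting time $k$ to $N-1$. Since $V_{iN}$ is the terminal cost, agent $i$ pays at least $V_{ik}$, and it pays exactly $V_{ik}$ by using \eqref{eq:u}.
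\end{IEEEproof}

\begin{remark}
The quantity $V_{ik}$ depends on $x_k$ only through its law. Hence \eqref{eq:bellman} is also the dynamic programming equation in the space of measures considered in \cite[\S IV-D]{source}. \hfill$\square$
\end{remark}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:matrix}]
Drop the index $k$. Multiplying row $i$ by $1+b_i\lambda_i\ge1$ turns $E$ into $\mathrm{Id}+\lambda b^\top$ and $c$ into $\lambda$. The new matrix has determinant $1+b^\top\lambda\ge1$ and maps $\lambda$ to $(1+b^\top\lambda)\lambda$. Thus $E$ is invertible, $g=\rho\lambda$, and $a-b^\top g=\rho$. The same holds with bars. The stated formulas are then \eqref{eq:u}, \eqref{eq:rec-mean} and \eqref{eq:rec-dev}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:unique}]
We use backward induction. Suppose that the claim holds at all times after $k$, and fix $x_k$. Whatever is played at time $k$, the remaining cost of agent $i$ is $V_{i,k+1}$. Its equilibrium action therefore minimizes \eqref{eq:step}, with the other actions at time $k$ held fixed. This time put
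\[
\tilde h=\frac{a_k\tilde x_k+\sum_{j\ne i}b_{jk}\tilde u_{jk}}{1+b_{ik}\lambda_{ik}},
\]
and define $\bar h$ likewise. These quantities do not depend on $u_{ik}$, and \eqref{eq:cancel} holds again. As $\tilde h$ is centered, the admissible action $-\bar\lambda_{ik}\bar h-\lambda_{ik}\tilde h$ attains equality in Lemma~\ref{lem} for both brackets, so it is the only minimizer. It gives $\tilde y_k=\tilde h$, and hence $\tilde u_{ik}=-\lambda_{ik}\tilde y_k$. This holds for every $i$, so \eqref{eq:y} yields $\tilde y_k=\rho_k\tilde x_k$. The same argument applies to the means, and \eqref{eq:u} follows.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:examples}

Each example has two agents, and all weights and system coefficients equal one unless stated otherwise. A \emph{random sign} takes the values $\pm1$ with equal probability. The filtration is generated by $x_0$ and the noise.

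\subsection{Example 1: Quartic Costs}

Consider the deterministic game with $p=2$, $N=1$, $x_0=4$, $\bar b_{20}=-1$ and $\bar q_{21}=8$. Then $(\bar\lambda_{10},\bar\lambda_{20})=(1,-2)$ and $\bar\rho_0=1/4$. The next state is $x_1=1$, the equilibrium actions are $-1$ and $2$, and the costs are $258$ and $280$.

\subsection{Example 2: The Two Corrections}

Let $p=o=1$. For item \textit{(i)} of Remark~\ref{rem:misprints}, take (M) or (H) with $N=1$ and $x_0=1$. The printed value $\bar c_{i0}=-1/2$ gives $u_{10}=u_{20}=1$ and $L_1=11$. By playing $0$, agent 1 would pay only $5$.

For item \textit{(ii)}, take (H) with $N=2$, independent random signs $x_0$ and $\epsilon_1$, and $\epsilon_2=0$. The printed recursion gives $\alpha_{i1}=2$, whereas \eqref{eq:rec-dev} gives $1$. The printed strategies are $u_{i0}=-\frac25x_0$ and $u_{i1}=0$. If agent 1 plays $u_{10}=-gx_0$ instead, it pays $1+g^2+(\frac35-g)^2$. This equals $1.2$ at $g=\frac25$ and $1.18$ at $g=\frac3{10}$.

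\subsection{Example 3: The Role of the Noise Assumption}

Let $p=o=1$ and $N=2$. In each case below the noise is centered, has unit variance and is independent of $x_0$, but \eqref{eq:u} is not an equilibrium.

First, the conditional mean matters. In (A), let $x_0=0$ and $\epsilon_1=-\epsilon_2=\xi$ for a random sign $\xi$. Formula \eqref{eq:u} gives $u_{i1}=-\xi/3$ and $L_1=14/9$. The action $u_{11}=0$ lowers the cost to $10/9$.

Second, the conditional moment matters. Let $x_0,\epsilon_1,\xi$ be independent random signs and let $\epsilon_2=\xi\sqrt{1+\epsilon_1}$. This noise is a martingale difference sequence with $\E[\epsilon_2^2\mid\mathcal F_1]=1+\epsilon_1$. In (H), agent 1 can replace $u^*_{11}$ by the centered action $u^*_{11}\mathbf 1_{\{\epsilon_1=1\}}$, which is cheaper and leaves $x_2$ unchanged. In (M), let $u_{i0}=-g_ix_0$ and $u_{i1}=u^*_{i1}$. The cost $L_1$ differs from its value under independent random signs by $\E[\epsilon_1x_1^2]=2(1-g_1-g_2)$. Its derivative in $g_1$ at the gains of \eqref{eq:u} is therefore $-2$, not $0$.

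\section{Concluding Remarks}\label{sec:end}

Under Assumption~\ref{as:noise}, the equilibria of the seven games in \cite{source} follow from the cancellation \eqref{eq:cancel} and two tangent lines. The noise models differ only through the three constants in \eqref{eq:mom}, and the inequality $b_{ik}\lambda_{ik}\ge0$ makes every step well posed.

The argument needs a scalar state, and it needs the state and action penalties to share one exponent in the mean part and one in the deviation part. Vector states and unequal state and action exponents are not covered, since the cost-to-go is then in general no longer described by one coefficient for each part.

\end{document}
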